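\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}[section]

\begin{document}

\title[Extremal weighted varextropy]{Coherent systems with the largest and the smallest weighted varextropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A reciprocal lifetime has weighted varextropy zero, but a coherent system of $n\ge2$ such components does not. In this paper, we ask which structures make this measure largest and smallest. For every $n$, the series and parallel systems are the only maximizers. For all sufficiently large $n$, the only minimizers are one component in series with a parallel block of the others, and the dual of this system. For components supported on $(a,b)$, the minimum is asymptotic to $11/(432\,n\ln^2(b/a))$. We also show that for Weibull, lognormal and log-logistic components the minimum still tends to zero, but at the exact order $n^{-1/2}$.
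\end{abstract}

\maketitle

\section{Introduction}
Consider a random variable $X$ with density $f$, distribution function $F$ and survival function $\overline F$. Its extropy, due to \citet{Lad}, is the mean of $-\frac12f(X)$. The corresponding variance
\[
VJ(X)=\tfrac14Var[f(X)]
\]
was named varextropy by \citet{Vas}, who studied it for order statistics and records. The weighted varextropy of \citet{CG} is
\[
VJ^w(X)=\tfrac14Var[Xf(X)].
\]
For a positive random variable we have $VJ^w(X)=VJ(\ln X)$.

\citet{GZ} observed that $VJ^w$ vanishes for the reciprocal distribution
\begin{equation}\label{rec}
f(x)=\frac1{\Lambda x},\qquad 0<a<x<b,\qquad \Lambda=\ln(b/a).
\end{equation}
Their Proposition 6 states, without proof, that among the order statistics of a reciprocal sample the extremes have the largest weighted varextropy and the median has the smallest. They also expressed the varextropy of a coherent system through its signature and, in their Theorem 5, proposed an upper bound for it. That bound cannot hold in general, since it tends to zero when the lifetimes are shifted to the right, while the varextropy stays fixed. Bounds for related measures of system lifetimes were given by \citet{Qiu} and \citet{SK}.

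Order statistics are the lifetimes of $k$-out-of-$n$ systems, which form a very small class. It is therefore natural to ask: \emph{among all coherent systems of $n$ reciprocal components, which have the largest and the smallest weighted varextropy?} To our knowledge this has not been considered. Theorem \ref{max} shows that the series and parallel systems remain the largest. At the other end the answer changes. The weighted varextropy of the median grows linearly in $n$, whereas the minimum over all systems has order $1/n$. Theorem \ref{min} finds this minimum and all minimizers for large $n$. Theorem \ref{gen} treats other component distributions.

Some related work lies outside information theory. \citet{DD} characterized signatures by means of the Kruskal--Katona theorem. \citet{AS} showed that every distribution is a weak limit of rescaled thresholds of monotone Boolean functions, that is, of rescaled system lifetimes. Weak convergence, however, does not control the varextropy. Structures shaped like our minimizers serve as sharpness examples in the isoperimetric stability theorem of \citet{EKL}.

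We close this section with a definition and the two classical theorems that will be used.

\begin{definition}
A coherent system of order $n$ is given by an increasing family of subsets of $\{1,\dots,n\}$, called path sets, such that every component belongs to some minimal path set. The system works when its working components form a path set. A cut set is a set meeting all path sets, and the dual system has the cut sets as its path sets. The reliability polynomial $h(p)$ is the probability that the system works when the components work independently with probability $p$. Systems differing by a relabelling are identified.
\end{definition}

\begin{theorem}[\citealp{MS,BEM}; see \citealp{BP}]\label{classic}
Every reliability polynomial satisfies, for $0<p<1$ and $0<\theta\le1$,
\[
\text{(i)}\ \ p(1-p)h'(p)\ge h(p)(1-h(p)),\qquad\text{(ii)}\ \ h(p^\theta)\ge h(p)^\theta .
\]
\end{theorem}

In the lexicographic order, $A$ precedes $A'$ if the least element of $A\triangle A'$ lies in $A$.

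\begin{theorem}[\citealp{Kr,Ka}]\label{KK}
Let $k\le l\le n$. Among families of $k$-subsets of $\{1,\dots,n\}$ of a given size, the initial lexicographic segment minimizes the number of $l$-sets that contain a member of the family.
\end{theorem}

\section{Weighted varextropy of coherent systems}
Throughout, $T$ is the lifetime of a coherent system of order $n\ge2$ with independent and identically distributed component lifetimes $X_1,\dots,X_n$. We write $N=n-1$, $q=1-p$ and $B_{j,N}(p)=\binom Njp^jq^{N-j}$. If $\alpha_k$ is the proportion of $k$-sets that are path sets, then $h=\sum_k\alpha_kB_{k,n}$ and
\begin{equation}\label{g}
g:=h'=\sum_{j=0}^Nc_jB_{j,N},\qquad c_j=n(\alpha_{j+1}-\alpha_j)\ge0,\qquad\sum_jc_j=n .
\end{equation}
In terms of the signature, $c_j=ns_{n-j}$; see \citet{Sam}. Duality replaces $g(p)$ by $g(1-p)$.

The numbers $c_0=g(0)$ and $c_N=g(1)$ count the path sets and the cut sets of size one. At least one of them is zero. Otherwise a single component would be both a path set and a cut set, and the other components would be irrelevant.

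The variable $P=\overline F(T)$ has distribution function $h$ and density $g$. Put
\[
m=\int_0^1g^2dp,\qquad D=m-1=\int_0^1(g-1)^2dp,\qquad V(T)=Var[g(P)].
\]
The number $V(T)$ depends only on the structure, is invariant under duality, and satisfies
\begin{equation}\label{V}
V(T)=\int_0^1g(g-m)^2dp=\int_0^1g(g-1)^2dp-D^2 .
\end{equation}

\begin{proposition}\label{rep}
For components with density \eqref{rec}, $VJ^w(T)=V(T)/(4\Lambda^2)$. For components uniform on an interval of length $\Lambda$, $VJ(T)=V(T)/(4\Lambda^2)$.
\end{proposition}
\begin{proof}
The density of $T$ is $f_T=g(\overline F)f$. Thus $Tf_T(T)=g(P)/\Lambda$ in the first case and $f_T(T)=g(P)/\Lambda$ in the second.
\end{proof}

\begin{exmp}\label{ex1}
The series system has $g=np^{n-1}$. Hence
\[
V(X_{1:n})=V(X_{n:n})=(n-1)^2\rho(n),\qquad\rho(x)=\frac{x^3}{(3x-2)(2x-1)^2}.
\]
For the median, Stirling's formula gives $V\sim(2/\sqrt3-1)n/\pi$.
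\end{exmp}

\begin{exmp}\label{ex2}
Let $T_n^*=\min\{X_1,\max(X_2,\dots,X_n)\}$. Here $g=1-w^*$ with $w^*=(pq^N)'$. Beta integrals give
\[
D^*:=\int_0^1(w^*)^2dp=\frac N{4N^2-1},\qquad\int_0^1(w^*)^3dp=\frac{4N(N-1)}{(3N-2)(9N^2-1)}.
\]
By \eqref{V}, $V(T_n^*)$ equals
\begin{equation}\label{Vstar}
V_n^*=\frac N{4N^2-1}-\frac{4N(N-1)}{(3N-2)(9N^2-1)}-\frac{N^2}{(4N^2-1)^2}.
\end{equation}
In particular $V_n^*\le1/N$ and $NV_n^*\to11/108$.
\end{exmp}

Lower bounds for the varextropy will come from limits on how fast the density of a system can change. The next lemma is of the kind introduced by \citet{Lor} for polynomials with positive coefficients. Part (a) is due to \citet{Sch}, and we include a short proof.

\begin{lemma}\label{der}
(a) If $M=\max g$, then $|g'|\le eNM$ on $[0,1]$.

(b) Let $\Phi$ be a distribution function whose density $\varphi$ is positive and $C^2$ on an open interval. Put $\overline\Phi=1-\Phi$ and
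\[
r=\frac\varphi{\overline\Phi},\qquad\tilde r=\frac\varphi\Phi,\qquad
\Theta=\frac14\Big(\frac{3\varphi'}\varphi+r-\tilde r\Big)^2-\frac{\varphi''}\varphi .
\]
Then $W=g(\overline\Phi)\varphi$ satisfies $W''\ge-(Nr\tilde r+\Theta)W$ on that interval.
\end{lemma}
\begin{proof}
(a) Let $0<p<1$ and $x=p+q/N$. For $j\ge1$,
\[
\frac{B_{j,N}(x)}{B_{j,N}(p)}=\Big(1+\frac q{Np}\Big)^j\Big(1-\frac1N\Big)^{N-j}\ge\frac1e\Big(1+\frac{jq}{Np}\Big)\ge\frac j{eNp}.
\]
Hence $B_{j,N}'(p)\le jB_{j,N}(p)/p\le eNB_{j,N}(x)$, and this also holds for $j=0$. Therefore $g'(p)\le eNg(x)\le eNM$. Duality gives the lower bound.

(b) By \eqref{g} it suffices to take $W=\Phi^i\overline\Phi^{\,j}\varphi$ with $i+j=N$. Let $u=i\tilde r-jr$ and $\eta=\varphi'/\varphi$. Then $u'=\eta u-i\tilde r^2-jr^2=(\eta+r-\tilde r)u-Nr\tilde r$. So
\[
\frac{W''}W=u^2+u'+2\eta u+\frac{\varphi''}\varphi=u^2+(3\eta+r-\tilde r)u+\frac{\varphi''}\varphi-Nr\tilde r .
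\]
Minimizing over $u$ gives the claim.
\end{proof}

We use the lemma together with two elementary facts. If $0\le W\le M$ and $W''\ge-LM$ on $[s-\delta,s+\delta]$, then Taylor's formula gives
\begin{equation}\label{taylor}
|W'(s)|\le M(1/\delta+L\delta/2).
\end{equation}
Next, suppose that on some interval $W\ge0$, $|W'|\le L$, and $W$ takes every value in $(z_1,z_2)$. Inserting the factor $|W'|/L$, as in \citet{MM}, gives for every real $\mu$
\begin{equation}\label{cross}
\int W(W-\mu)^2ds\ge\frac1L\int_{z_1}^{z_2}z(z-\mu)^2dz .
\end{equation}
When $(z_1,z_2)=(0,M)$, the right side is at least $M^4/(36L)$.

\section{The largest weighted varextropy}
In this section we extend Proposition 6(a) of \citet{GZ} from order statistics to all coherent systems.

\begin{theorem}\label{max}
For every coherent system of order $n\ge2$ with component density \eqref{rec},
\[
VJ^w(T)\le\frac{n^3(n-1)^2}{4\Lambda^2(3n-2)(2n-1)^2}.
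\]
Equality holds exactly for the series and the parallel system.
\end{theorem}
\begin{proof}
Let the system be neither series nor parallel, so that $n\ge3$. By Proposition \ref{rep} and Example \ref{ex1} we must show that $V(T)<(n-1)^2\rho(n)$. By duality we may assume $c_0=0$. Put $k=c_N$ and $\ell=n-k$.

Suppose first that $k\le n/2$. For $0<j<N$ we have
\[
B_{j-1,N}+B_{j+1,N}\ge2\sqrt{B_{j-1,N}B_{j+1,N}}\ge B_{j,N},
\]
so $B:=\max_{0<j<N}B_{j,N}\le1/2$. By \eqref{g},
\[
g\le k(B_{N,N}+B)+(n-2k)B\le n/2 .
\]
Thus $V(T)\le n^2/16$. This suffices, because
\[
16n(n-1)^2-(3n-2)(2n-1)^2=4n^2(n-3)+5n+2>0 .
\]

Now let $k>n/2$. Then $h=p^k\tilde h$, where $\tilde h$ belongs to a coherent system of order $\ell$ with no cut set of size one, and $2\le\ell<k$. We claim that
\begin{equation}\label{slope}
0\le pg'\le(n-2)g .
\end{equation}
The derivative $\tilde h''$ is the sum of the $\ell(\ell-1)$ mixed partial derivatives of the multilinear reliability function. Each of these is at least minus the reliability given that the two components concerned work, hence at least $-\tilde h/p^2$. So $g'\ge[k(k-1)-\ell(\ell-1)]p^{k-2}\tilde h\ge0$.

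For the upper bound, note that $\tilde h\ge p^\ell+\ell qp^{\ell-1}\ge p^{\ell-1}$, so $pg\ge kp^k\tilde h\ge kp^N$. By \eqref{g},
\[
Ng-pg'=\frac1q\sum_j(N-j)c_jB_{j,N}\ge\frac{g-kp^N}q\ge g,
\]
which proves \eqref{slope}.

Since $h\le p^k$, it follows from \eqref{slope} that
\[
0\le g'\le(n-2)h^{-1/k}h'=\frac{(n-2)k}{k-1}\big(h^{1-1/k}\big)'.
\]
A variance is half the mean squared difference of two independent copies, and $U=h(P)$ is uniform on $(0,1)$. Therefore
\[
V(T)\le\frac{(n-2)^2k^2}{(k-1)^2}Var[U^{1-1/k}]=(n-2)^2\rho(k).
\]
Finally, $\rho$ decreases on $[1,\infty)$, so
\[
\frac{\rho(k)}{\rho(n)}\le\frac{\rho(n/2)}{\rho(n)}=\frac{3n-2}{3n-4}\cdot\Big(\frac{2n-1}{2n-2}\Big)^2 .
\]
Each of the two factors on the right is less than $(n-1)/(n-2)$, and the result follows.
\end{proof}

\begin{remark}
The theorem is false for mixed systems, so it does not follow from the signature representation alone. For $g=(1-\epsilon)np^N+\epsilon nq^N$, the derivative of $\int g^3-(\int g^2)^2$ at $\epsilon=0$ is
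\[
\frac{n^3(4n-3)}{(3n-2)(2n-1)^2}+o(1)\qquad(n\to\infty),
\]
which is positive for large $n$. The minimum problem also depends on coherence, since the uniform signature gives $g=1$ and $V=0$.
\end{remark}

\section{The smallest weighted varextropy}
We now come to the main result.

\begin{theorem}\label{min}
Let the components have density \eqref{rec}.

(a) Every coherent system of order $n\ge2$ satisfies $VJ^w(T)\ge1/(144e\Lambda^2(n-1))$.

(b) There is an absolute constant $n_0$ such that every coherent system of order $n\ge n_0$ satisfies
\[
VJ^w(T)\ge\frac{V_n^*}{4\Lambda^2}=\frac{11+o(1)}{432\Lambda^2n},
\]
with $V_n^*$ given by \eqref{Vstar}. Equality holds exactly for
\[
\min\{X_1,\max(X_2,\dots,X_n)\}\quad\text{and}\quad\max\{X_1,\min(X_2,\dots,X_n)\}.
\]
\end{theorem}

We first show that a system with $V(T)\le1/N$ has $g$ close to $1$. We then magnify the ends of $[0,1]$ by the factor $N$ and solve the limiting problem, in which Poisson probabilities replace binomial ones. A first order expansion around $T_n^*$ completes the proof.

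\begin{lemma}\label{conc}
With $M=\max g$, we have $V(T)\ge M^3/(36eN)$. Moreover, there is an absolute constant $C$ such that $V(T)\le1/N$ implies $M\le5$ and $D\le C/N$.
\end{lemma}
\begin{proof}
As $g$ vanishes at an endpoint, the first claim follows from \eqref{V}, \eqref{cross} and Lemma \ref{der}(a). Let $V(T)\le1/N$. Then $M^3\le36e$, so $1\le m\le M\le5$. Put $K=10^6$. Since $D\le4$, we may assume $N>40K$.

Lemma \ref{der}(b) for the uniform distribution gives, on $[K/N,1-K/N]$,
\[
g''\ge-\Big(\frac N{pq}+\frac1{4p^2q^2}\Big)g\ge-\frac{3N^2}KM .
\]
By \eqref{taylor} with $\delta=\sqrt K/N$, we get $|g'|\le N/80$ on $J=[2K/N,1-2K/N]$.

The integral of $g$ outside $J$ is at most $20K/N<1/2$, so $g>1/2$ somewhere in $J$. If also $g\le1/4$ somewhere in $J$, then \eqref{cross} would give
\[
V(T)\ge\frac{80}N\int_{1/4}^{1/2}z(z-m)^2dz\ge\frac{80}{64N}>\frac1N .
\]
Hence $g>1/4$ on $J$, and $D\le\int_0^1(g-m)^2dp\le4V(T)+100K/N$.
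\end{proof}

Let $\pi_k(t)=e^{-t}t^k/k!$. To a sequence $(a_k)_{k\ge0}$ in $[0,1]$ with $a_0=1$ we attach the functions
\[
H(t)=\sum_ka_k\pi_k(t),\qquad Y(t)=t(1-H(t)),
\]
\begin{equation}\label{G}
G(t)=Y'(t)=\sum_k(1-a_k)(k+1-t)\pi_k(t).
\end{equation}
We call the sequence \emph{admissible} if $G\ge0$ and $\int_0^\infty(G-1)^2dt<\infty$. In that case $tH(t)=\int_0^t(1-G)=O(\sqrt t)$. Hence $H\to0$ and $Y\to\infty$ as $t\to\infty$, and $0<H(t)<1$ for $t>0$.

The sequence $(1,0,0,\dots)$ corresponds to $T_n^*$ and gives $G_0(t)=1-(1-t)e^{-t}$. Direct integration shows that $\int_0^\infty G_0(G_0-1)^2dt=11/108$ and
\begin{equation}\label{beta}
\beta:=\int_0^1G_0(G_0-1)^2dt=\frac{11}{108}-\frac1{4e^2}-\frac2{27e^3}>0.064>\frac12\cdot\frac{11}{108}.
\end{equation}
The next two lemmas show that $G_0$ is optimal below and above the level $1$ separately.

\begin{lemma}\label{below}
Every admissible sequence satisfies $\int_{\{G\le1\}}G(G-1)^2dt\ge\beta$.
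\end{lemma}
\begin{proof}
For $j\ge0$ let $Y_j=t\sum_{k>j}\pi_k$ and $G_j=Y_j'$, in agreement with the notation $G_0$. Then $G_j\ge0$, $G_j(0)=0$ and $G_j'=(j+2-t)\pi_j$. Put $\kappa=1/Y_0(1)=e/(e-1)=1.5819\ldots$ and $R_j=G_j^2-\kappa Y_j$. We claim that
\begin{equation}\label{par}
R_0\ge0\text{ on }[0,1],\qquad R_0\le0\text{ on }[1,\infty),\qquad R_j\le0\text{ for }j\ge1 .
\end{equation}
We have $R_j(0)=0$ and $R_j'=(2G_j'-\kappa)G_j$. For $j=0$ this derivative changes sign once, from positive to negative, and $R_0(1)=0$. This gives the first two claims.

Let $j\ge2$. Then $\pi_j(t)\le\pi_j(j)\le2e^{-2}$. On $(0,j]$ we have $(\ln\pi_j)''\le-1/j$, so Stirling's bound gives $\pi_j(t)\le(2\pi j)^{-1/2}e^{-(j-t)^2/(2j)}$ there. Hence, for all $t$,
\[
G_j'=2\pi_j+(j-t)\pi_j\le4e^{-2}+(2\pi e)^{-1/2}<0.784<\kappa/2,
\]
and $R_j\le0$.

Let $j=1$. The function $G_1'=t(3-t)e^{-t}$ is unimodal on $[0,3]$ and negative afterwards. Its maximum, at $t=(5-\sqrt{13})/2\in(1/2,1)$, is less than $0.8$. Its values at $1/2$ and $1$ are less than $0.76$. Thus $R_1$ is nonincreasing outside $[1/2,1]$, and on this interval it increases by at most $(1.6-\kappa)Y_1(1)<0.005$. Since
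\[
R_1(1/2)=\Big(1-\frac5{4\sqrt e}\Big)^2-\frac\kappa2\Big(1-\frac3{2\sqrt e}\Big)<-0.012,
\]
the proof of \eqref{par} is complete.

Define $I:[0,1/\kappa]\to[0,1]$ by $I(Y_0(t))=G_0(t)$ for $0\le t\le1$. It is concave, because its slope $G_0'/G_0$ decreases, and $I(y)\ge\sqrt{\kappa y}$ by \eqref{par}. We show that
\begin{equation}\label{prof}
G(t)\le I(Y(t))\quad\text{whenever }Y(t)\le1/\kappa .
\end{equation}
Fix such a $t>0$; all functions below are evaluated at $t$. As $0<Y\le Y_0$ and $Y_j\downarrow0$, we can write $Y=\theta Y_j+(1-\theta)Y_{j+1}$ with $j\ge0$ and $\theta\in[0,1]$. Let $\xi_k$ equal $0$, $\theta$ or $1$ according as $k\le j$, $k=j+1$ or $k>j+1$. Then $\sum_k(1-a_k-\xi_k)\pi_k=0$. As in the Neyman--Pearson lemma,
\[
G-\theta G_j-(1-\theta)G_{j+1}=\sum_k(1-a_k-\xi_k)(k-j-1)\pi_k\le0,
\]
since no term is positive.

If $t\le1$, then \eqref{par} gives $G_i\le I(Y_i)$ for all $i$, and the concavity of $I$ gives \eqref{prof}. If $t>1$, then $G_i\le\sqrt{\kappa Y_i}$ for all $i$, so $G\le\sqrt{\kappa Y}\le I(Y)$. This proves \eqref{prof}. The substitution $y=Y(t)$ now yields
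\[
\int_{\{G\le1\}}G(1-G)^2dt\ge\int_0^{1/\kappa}(1-I(y))^2dy=\beta.\qedhere
\]
\end{proof}

\begin{lemma}\label{above}
Suppose that an admissible sequence has $a_1>0$, and that $H(\theta t)\ge H(t)^\theta$ for all $t>0$ and $0<\theta\le1$. Then $\int_{\{G>1\}}G(G-1)^2dt>\frac{11}{108}-\beta$.
\end{lemma}
\begin{proof}
Let $u=-tH'$ and $s=-\ln H$, so that $G=1-H+u$. Differentiating the hypothesis at $\theta=1$ gives $u\ge sH>0$. So $t\mapsto s$ is an increasing bijection of $(0,\infty)$, with $dt=(tH/u)\,ds$. Also $t>s$, because $a_1>0$ implies $H(t)>e^{-t}$.

For $s>1$ we have $u>H$, hence $G>1$, and
\[
G(G-1)^2dt=(1-H+u)\frac{(u-H)^2}u\,tH\,ds .
\]
The right side increases in $u$ on $(H,\infty)$ and strictly increases in $t$. Replacing $u$ by $sH$ and $t$ by $s$ turns it into $G_0(s)(G_0(s)-1)^2ds$. Integration over $s>1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{min}]
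Part (a) follows from Proposition \ref{rep} and Lemma \ref{conc}, since $M\ge1$.

Suppose that (b) fails. Then for infinitely many $n$ there is a system, different from $T_n^*$ and its dual, with $V(T)\le V_n^*$. Lemma \ref{conc} gives $M\le5$ and $D\le C/N$. So by \eqref{V},
\begin{equation}\label{contra}
\limsup N\int_0^1g(g-1)^2dp\le\frac{11}{108}.
\end{equation}
We pass to subsequences without changing notation.

We first record how a limit is taken. Assume that
\begin{equation}\label{lim}
\frac{n\alpha_{k+1}}{k+1}\to1-a_k\in[0,1]\quad\text{for all }k\ge0,\qquad a_0=1 .
\end{equation}
Then $c_j\to(j+1)(1-a_j)-j(1-a_{j-1})$, where the last term is absent for $j=0$. For fixed $t$ and $N>2t$,
\[
c_jB_{j,N}(t/N)\le\frac{c_jB_{j,N}(2t/N)}{2^{j}(1-2t/N)^{N}}\le\frac5{2^{j}(1-2t/N)^{N}}.
\]
By dominated convergence $g(t/N)\to G(t)$, with $G$ as in \eqref{G}. Fatou's lemma shows that $\int_0^\infty(G-1)^2dt\le C$, so $(a_k)$ is admissible. It also gives
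\begin{equation}\label{fatou}
\liminf N\int_0^{1/2}g(g-1)^2dp\ge\int_0^\infty G(G-1)^2dt .
\end{equation}

\emph{Case 1: $c_0=c_N=0$ along a subsequence.} We claim that, for each fixed $k\ge2$, eventually $\alpha_k\le k/n$. Indeed, if $\alpha_k>k/n$, there are more than $\binom{n-1}{k-1}$ path sets of size $k$. The initial lexicographic segment of the same size includes all $k$-sets containing $1$, and also $\{2,\dots,k+1\}$. Theorem \ref{KK}, applied at every level $l\ge k$, gives
\[
h(1/2)\ge\frac12\sum_{j\ge k-1}B_{j,N}(1/2)+2^{-k-1}=\frac12+2^{-k-1}-o(1).
\]
This is impossible for large $n$, since $|h(1/2)-1/2|\le\sqrt D\to0$.

As $\alpha_1=0$, a diagonal subsequence satisfies \eqref{lim}. By \eqref{fatou} and Lemma \ref{below}, the interval $[0,1/2]$ contributes at least $\beta$ to \eqref{contra}. The same argument for the dual systems shows that $[1/2,1]$ contributes at least $\beta$ along a further subsequence. By \eqref{beta}, this contradicts \eqref{contra}.

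\emph{Case 2: $c_0>0$ or $c_N>0$ along a subsequence.} By duality assume $c_N>0$. Then $T=\min(X_1,T')$, where $T'$ is a coherent system on the other $N$ components. Let $a_{k,N}$ be the proportion of $k$-sets of these components that are not path sets of $T'$, and put $H_N=\sum_ka_{k,N}B_{k,N}$. Then
\[
h=p(1-H_N),\qquad\frac{n\alpha_{k+1}}{k+1}=1-a_{k,N},\qquad a_{0,N}=1 .
\]
We may assume $a_{k,N}\to a_k$ for all $k$, so \eqref{lim} holds.

The function $x\mapsto H_N(1-x)$ is the reliability polynomial of the dual of $T'$, and $H_N(1-e^{-t/N})\to H(t)$ by the Poisson limit theorem. So Theorem \ref{classic}(ii) gives $H(\theta t)\ge H(t)^\theta$. If $a_1>0$, then \eqref{fatou} and Lemmas \ref{below} and \ref{above} contradict \eqref{contra}.

It remains to treat the case $\epsilon:=a_{1,N}\to0$. Here $\epsilon>0$, because $T'$ is not the parallel system. A set that is not a path set of $T'$ lies within the $\epsilon N$ components that are not path sets on their own. Hence $a_{k,N}\le\binom{\epsilon N}k/\binom Nk\le\epsilon^k$. Write $1-g=w^*+v$, where
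\[
v=\sum_{k\ge1}a_{k,N}v_k,\qquad v_k=(pB_{k,N})'=(k+1)(B_{k,N}-B_{k+1,N}).
\]
We have $|w^*|\le1$, $|v_k|\le k+1$ and $\int_0^1|v_k|dp\le2(k+1)/n$. Thus, with absolute constants,
\[
\|v\|_\infty=O(\epsilon),\qquad\|v\|_1=O(\epsilon/N),\qquad\|v-\epsilon v_1\|_1=O(\epsilon^2/N).
\]
In particular $D-D^*=O(\epsilon/N)$, and so $D^2-(D^*)^2=O(\epsilon/N^2)$. With $\chi(z)=z^2-z^3$, equation \eqref{V} and Taylor's formula give
\[
V(T)-V_n^*=\epsilon\int_0^1\chi'(w^*)v_1\,dp+O\Big(\frac{\epsilon^2}N+\frac\epsilon{N^2}\Big).
\]
Put $p=t/N$. Then $w^*\to\omega(t)=(1-t)e^{-t}$ and $v_1\to(2t-t^2)e^{-t}=-t\omega'(t)$. Moreover $|v_1|\le(2t+t^2)e^{-t/2}$ for $N\ge4$. By dominated convergence and integration by parts,
\[
\frac N\epsilon\big(V(T)-V_n^*\big)\to-\int_0^\infty t\,\chi'(\omega)\omega'dt=\int_0^\infty\chi(\omega)dt=\frac{11}{108}>0 .
\]
This contradicts $V(T)\le V_n^*$.
\end{proof}

\begin{remark}
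The proof gives no value of $n_0$. Part (b) is trivially true for $n=2$. It is also true for $n=3$, where up to duality the systems are $T_3^*$, $X_{2:3}$ and $X_{1:3}$, with $V=92/1575$, $18/175$ and $108/175$. We expect it to hold for every $n$, but we have not proved this.
\end{remark}

\section{Other component distributions}
In this section $\Phi$ and $\varphi$ are the distribution function and the density of $\ln X_1$, and $r,\tilde r,\Theta$ are as in Lemma \ref{der}. Let $\nu_n$ be the minimum of $VJ^w(T)$ over all coherent systems of order $n$. Constants may depend on $\Phi$.

\begin{theorem}\label{gen}
(a) If $\varphi$ is bounded, and is positive and Lipschitz on some interval, then $\nu_n\le Cn^{-1/2}$.

(b) Suppose that $\varphi$ is positive and $C^2$ on $\mathbb R$, and that
\begin{equation}\label{cond}
\inf(r+\tilde r)>0,\qquad\sup r\tilde r<\infty,\qquad\sup\Theta<\infty .
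\end{equation}
Then $cn^{-1/2}\le\nu_n\le Cn^{-1/2}$ for all $n\ge2$, with $c>0$.
\end{theorem}

For the upper bound we build a system whose lifetime is nearly reciprocal on a short interval. The construction rests on the following lemma.

\begin{lemma}\label{lex}
Fix $\delta\in(0,1/4)$. Let $n$ be large and $2\delta n\le k\le(1-2\delta)n$. If an initial lexicographic segment contains a proportion $\alpha>0$ of the $k$-sets, then the $(k+1)$-sets containing one of its members lie in an initial segment of proportion at most $\alpha+1/(\delta^2n)$.
\end{lemma}
\begin{proof}
Let $A^*$ be the last member of the segment. Let $\mathcal U$ consist of $A^*$ and all sets, of any size, that precede it. The family $\mathcal U$ is increasing, and each of its levels is an initial segment. The difference between its proportions at levels $k+1$ and $k$ is the probability that $A\notin\mathcal U$ and $A\cup\{i\}\in\mathcal U$, where $A$ is a uniform $k$-set and $i$ is uniform outside $A$.

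This event forces $A$ and $A^*$ to agree on $\{1,\dots,i-1\}$. When the first $\lfloor\delta n\rfloor$ coordinates of $A$ are revealed in turn, each agrees with $A^*$ with conditional probability at most $1-\delta$. So for large $n$ the probability of the event is at most
\[
\frac1{n-k}\Big(\frac1\delta+n(1-\delta)^{\lfloor\delta n\rfloor}\Big)\le\frac1{\delta^2n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{gen}]
(a) We may assume that $n$ is large. Let $\psi(p)=\varphi(\Phi^{-1}(1-p))$. Then $Tf_T(T)=g(P)\psi(P)$ almost surely, so for every $\mu$
\begin{equation}\label{up}
4VJ^w(T)\le\int_0^1g(g\psi-\mu)^2dp .
\end{equation}
For some $\delta>0$, the function $\psi$ is positive and Lipschitz on a compact interval in $(2\delta,1-2\delta)$. Let $\gamma$ be the probability density equal to $\mu/\psi$ on a subinterval $[p_1,p_2]$ and to zero elsewhere, where $\mu$ is the normalizing constant. We take the subinterval so short that $\gamma\ge\delta^{-2}+1$ on it.

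Let $\Gamma$ be the distribution function of $\gamma$, and put $k_1=\lceil np_1\rceil+1$. For each $k\ge k_1$, declare the first $\lceil\Gamma(k/n)\binom nk\rceil$ sets of size $k$ in lexicographic order to be path sets. Let there be no smaller path sets.

We check that this defines a coherent system. If $\alpha_k>0$ and $\alpha_{k+1}<1$, then $[k/n,(k+1)/n]\subset[p_1,p_2]$, and so $\alpha_{k+1}-\alpha_k\ge1/(\delta^2n)$. By Lemma \ref{lex}, the family is increasing. Next, $\alpha_{k_1}\ge1/n$, so the first $n-k_1+1$ sets of size $k_1$ are minimal path sets. These are the sets $\{1,\dots,k_1-1,i\}$ with $i\ge k_1$, and they cover all components.

The coefficients $c_j$ in \eqref{g} are bounded uniformly in $j$ and $n$, and hence so is $g$. Moreover $c_j=\gamma(j/n)+O(1/n)$ unless $j/n$ is within $2/n$ of $\{p_1,p_2\}$. Let $d(p)$ be the distance from $p$ to $\{p_1,p_2\}$, let $Z$ be binomial with parameters $(N,p)$, and put $\Delta=|Z/n-p|+2/n$. Then
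\[
|c_Z-\gamma(p)|\le C\Delta+C\,\mathbf 1\{\Delta\ge d(p)\},\qquad E\Delta^2\le C/n .
\]
Since $g(p)=Ec_Z$, Chebyshev's inequality gives
\[
|g(p)-\gamma(p)|\le Cn^{-1/2}+C\min\{1,1/(nd(p)^2)\}.
\]
Hence $\int_0^1|g-\gamma|dp\le Cn^{-1/2}$. Finally, $\gamma(\gamma\psi-\mu)^2=0$ everywhere, and $g,\gamma,\psi$ are bounded. So the integrand in \eqref{up} is at most $C|g-\gamma|$, which proves (a).

(b) Since $\varphi^2\le r\tilde r$, the density $\varphi$ is bounded and (a) applies. For any system, $\ln T$ has the bounded density $W=g(\overline\Phi)\varphi$. Put $M=\sup W$. At the median of $\ln T$, Theorem \ref{classic}(i) gives $W\ge\varphi/(4\Phi\overline\Phi)=(r+\tilde r)/4$. Thus $M\ge\frac14\inf(r+\tilde r)>0$.

By Lemma \ref{der}(b) and \eqref{cond}, $W''\ge-CnM$ on $\mathbb R$. So \eqref{taylor} gives $|W'|\le M\sqrt{2Cn}$. As $W$ takes every value in $(0,M)$, inequality \eqref{cross} with $\mu=\int W^2$ yields
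\[
4VJ^w(T)=\int W(W-\mu)^2ds\ge\frac{M^3}{36\sqrt{2Cn}}.\qedhere
\]
\end{proof}

\begin{exmp}
Condition \eqref{cond} is unaffected by the location and scale of $\ln X_1$. It holds in the following three families, so $\nu_n$ has exact order $n^{-1/2}$ in each of them.
\begin{enumerate}
\item[(a)] For Weibull components, including exponential ones, put $t=e^s$. Then $\varphi(s)=te^{-t}$, $r=t$ and $\tilde r=t/(e^t-1)$. So $r+\tilde r\ge1$, while $r\tilde r$ and $\Theta=\frac54+(t-\frac32)\tilde r+\frac14\tilde r^2$ are bounded.
\item[(b)] For log-logistic components, $r=\Phi$ and $\tilde r=\overline\Phi$, and both $\varphi'/\varphi$ and $\varphi''/\varphi$ are bounded.
\item[(c)] For lognormal components, $\Theta=\frac14(r-\tilde r-3s)^2-s^2+1$. As $s\to\infty$ we have $r=s+O(1/s)$ and $\tilde r=O(e^{-s^2/2})$. Together with symmetry, this gives \eqref{cond}.
\end{enumerate}
\end{exmp}

\section{Conclusion}
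We have studied both ends of the weighted varextropy order on coherent systems with reciprocal components. The series and parallel systems are the largest for every $n$. For large $n$, the system $\min\{X_1,\max(X_2,\dots,X_n)\}$ and its dual are the smallest. By Proposition \ref{rep}, the same systems are extremal for the ordinary varextropy when the components are uniform. For Weibull, lognormal and log-logistic components, a suitable structure also makes the weighted varextropy tend to zero, but the best order is $n^{-1/2}$ instead of $n^{-1}$. It remains open whether $n_0=2$ in Theorem \ref{min}, and whether $\sqrt n\,\nu_n$ converges under the conditions of Theorem \ref{gen}(b).

\end{document}
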